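# A boundary effect in local polynomial empirical likelihood with many estimating equations

Claude

*Autonomous unpublished manuscript*

Local linear empirical likelihood is free of boundary effects when the number $k$ of estimating equations is fixed. We determine how fast $k$ can grow before this property is lost. We consider smooth, suitably bounded equations whose distribution around the true curve does not depend on the covariate. Let $N$ be the effective local sample size, and let the bandwidth satisfy $Nh^4=O(1)$. Under strong identification and $k^3\log N=o(N^2)$, the usual normal limit is shown to hold at interior points. At an endpoint, for every unimodal kernel other than the uniform one, it holds for all such models if and only if $k=o(\sqrt N)$. The obstruction is an explicit bias of order $k/N$, which ordinary empirical likelihood does not have. In an example with weak identification, where $k$ may grow arbitrarily slowly, the estimator is consistent in the interior and inconsistent at the endpoint. Replacing the logarithm by another smooth concave criterion does not remove the effect, but moving the kernel from the likelihood into the equations does.

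*Keywords:* boundary effect; empirical likelihood; local polynomial; many estimating equations.

## 1. Introduction

Empirical likelihood (Owen 1988; Qin and Lawless 1994) builds a likelihood from estimating equations alone. Zhang and Liu (2003) combined it with local polynomial smoothing to estimate a curve $\theta$ on $[0,1]$ that satisfies
$$
\mathrm E\{G(Y,\theta(X))\mid X\}=0,\qquad G=(G_1,\dots,G_k)^{\mathrm T}.
$$
For fixed $k$ and fits of odd degree, they found that the leading bias does not depend on $G$ and that no boundary correction is needed. Since further equations reduce the variance, they suggested letting $k$ grow with the sample size. We find the rate of growth at which the two properties stop holding.

To recall the estimator, let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $Y$ may be a vector. Given a point $x_0$, a bandwidth $h$ and a kernel $K$, put $u_i=(x_i-x_0)/h$, $\underline X(u)=(1,u,\dots,u^p)^{\mathrm T}$, $\underline X_i=\underline X(u_i)$ and $K_i=K(u_i)$. All sums run over the window $|u_i|<1$. In its Lagrange form, the Zhang–Liu estimator $\widehat\beta$ minimizes
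$$
\sup_\alpha\sum_iK_i\log\{1+G(y_i,\underline X_i^{\mathrm T}\beta)^{\mathrm T}\alpha\underline X_i\}\tag{1.1}
$$
over a set $\Theta_0$, where $\alpha$ is a $k\times(p+1)$ matrix. Its first coordinate is $\widehat\theta(x_0)$.

One might expect many equations to be harmless here. Newey and Smith (2004) showed that the generalized method of moments has two bias terms that can grow linearly in $k$, and that empirical likelihood cancels both. In a regression setting, however, the cancellation uses the identity $H_{ii}=\sum_jH_{ij}^2$ for the hat matrix $H$. This holds for an orthogonal projection, whereas a kernel-weighted fit is an oblique one. The discrepancy averages to zero for the local constant fit and, by symmetry, for the local linear fit in the interior. We show that it does not at an endpoint when $K$ is *tapered*, by which we mean non-increasing and non-constant on $(0,1)$.

Let $J$ be the information in the window, defined in Section 2, so that the standard error has order $J^{-1/2}$. The table gives our conclusions for the local linear fit in the instrumental variable model of Example 1 below. It assumes correlated errors, a tapered kernel, a uniform design, $k\to\infty$, $k^2\log(nh)=o(nh)$ and $Jh^4=O(1)$.

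| Number of equations | Interior | Endpoint |
|---|---|---|
| $k=o(\sqrt J)$ | usual normal limit | usual normal limit |
| $\sqrt J=O(k)$ and $k=o(J)$ | usual normal limit | extra bias of order $k/J$ |
| $J/k\to\tau$, with $\tau$ large | consistent | inconsistent |

Local estimators and tests with a fixed number of equations have been studied further by Fan and Zhang (2004), Lewbel (2007) and Bravo (2023). Growing numbers of equations are treated, without kernel weights in the likelihood, by Donald *et al*. (2003), Newey and Windmeijer (2009) and Chang *et al*. (2015). To our knowledge their normal limits need at least $k^2/n\to0$, under weaker moment assumptions than ours, and so do not reach the threshold found here under strong identification.

Three further lines of work are close to ours. Anatolyev (2005) showed that when moment functions are smoothed over time, the third-moment bias depends on the kernel while the Jacobian bias still cancels. Here both terms return. Hausman *et al*. (2012) discuss the inconsistency of limited information maximum likelihood with many instruments and heteroscedastic errors. In our instrumental variable example the errors are homoscedastic, and the kernel alone causes the inconsistency. Finally, our remedy of placing the kernel inside the estimating function is not new; see Chen and Qin (2000) and Ma and Yu (2020). What we add is that the two placements are not interchangeable.

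Section 2 states the results, Section 3 evaluates the constants, and Section 4 lists the conditions. Proofs are in the Appendix.

## 2. Asymptotic theory

We treat a family of estimators containing (1.1). Fix $\gamma\in[0,1]$, and put $w=K^\gamma$ and $z=K^{1-\gamma}\underline X$, so that $wz=K\underline X$. Let $\rho$ be concave with $\rho(0)=0$, $\rho'(0)=1$ and $\rho''(0)=-1$, and write $\rho_3=\rho'''(0)$. Let $\widehat\beta$ minimize over $\Theta_0$
$$
R(\beta)=\sup_\alpha\sum_iw_i\,\rho\big(G(y_i,\underline X_i^{\mathrm T}\beta)^{\mathrm T}\alpha z_i\big),\qquad w_i=w(u_i),\quad z_i=z(u_i).\tag{2.1}
$$
The Zhang–Liu estimator has $\gamma=1$ and $\rho(t)=\log(1+t)$, so $\rho_3=2$. Exponential tilting has $\rho_3=1$, and Euclidean likelihood has $\rho_3=0$. The choice $\gamma=0$ puts the kernel inside the equations.

The function $G$ and the law of $Y$ may change with $n$. Let $f$ be the density of $X$, and set
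$$
\Gamma(b)=G(Y,\theta(X)+b),\qquad V=\mathrm E\,\Gamma(0)\Gamma(0)^{\mathrm T},\qquad D=\mathrm E\,\Gamma'(0),
$$
$$
N=nhf(x_0),\qquad I_G=D^{\mathrm T}V^{-1}D,\qquad J=NI_G.
$$
The target is $\lambda_0=(\theta(x_0),h\theta'(x_0),\dots,h^p\theta^{(p)}(x_0)/p!)^{\mathrm T}$. The point $x_0$ is either a fixed interior point or the endpoint $0$. Integrals in $u$ are over $(-1,1)$ in the first case and over $(0,1)$ in the second.

### 2.1. Bias and normality

Define
$$
S=\int K\underline X\,\underline X^{\mathrm T},\qquad S^*=\int K^2\underline X\,\underline X^{\mathrm T},\qquad T=\int wzz^{\mathrm T},
$$
$$
\Pi(u,u')=z(u)^{\mathrm T}T^{-1}z(u'),\qquad \ell(u)=w(u)\Pi(u,u),\qquad v(u)=\int\Pi(u,u')^2w(u')^2\,\mathrm du',
$$
$$
d_1=\int w\underline X(\ell-v),\qquad d_2=\int K\underline X\Big(\ell-\frac{\rho_3}2v\Big).
$$
These depend only on the method. The model enters through
$$
\kappa_1=\mathrm E\{\Gamma'(0)^{\mathrm T}V^{-1}\Gamma(0)\},\qquad
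\kappa_2=\mathrm E\{D^{\mathrm T}V^{-1}\Gamma(0)\cdot\Gamma(0)^{\mathrm T}V^{-1}\Gamma(0)\},
$$
which are $O(k)$ under our conditions. The familiar smoothing bias and the new term are
$$
\text{bias}=h^{p+1}\frac{\theta^{(p+1)}(x_0)}{(p+1)!}S^{-1}\!\int u^{p+1}K\underline X,\qquad
B_n=\frac{\kappa_2S^{-1}d_2-\kappa_1S^{-1}TS^{-1}d_1}{J}.
$$

**Theorem 1.** *Suppose that Conditions* A1–A4 *in Section 4 hold and that*
$$
k/J\to0,\qquad k^3\log N/(NJ)\to0,\qquad Jh^{2p+2}=O(1).\tag{2.2}
$$
*Then*
$$
\widehat\beta-\lambda_0=\text{bias}+J^{-1/2}W_n+B_n+o_p(J^{-1/2}+\|B_n\|)+O_p(kh/J),
$$
*where $W_n\xrightarrow{\mathcal L}\mathrm N(0,S^{-1}S^*S^{-1})$. The last term can be omitted if $f$ is constant near $x_0$, or if $w$ is constant and $\rho_3=2$.*

For the Zhang–Liu estimator $T=S$ and $d_1=d_2$, so that
$$
B_n=\frac{\kappa_2-\kappa_1}{J}\,c,\qquad c=(c_0,\dots,c_p)^{\mathrm T}=S^{-1}d_1.\tag{2.3}
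$$

*Remark 1.* Up to $O(1/J)$, the factor $(\kappa_2-\kappa_1)/J$ is the sum of the two bias terms that empirical likelihood removes in Newey and Smith (2004). Thus $c$ measures how much of them the kernel restores.

*Remark 2.* If $\Gamma(\cdot)$ has the same law as $-\Gamma(-\,\cdot)$, as for odd functions of a symmetric error, then $\kappa_1=\kappa_2=0$. Our conditions also exclude indicator functions. The results therefore concern the general model of Zhang and Liu (2003), and do not decide their conjecture about the symmetric location model.

### 2.2. The limit on the number of equations

We ask when the fixed-$k$ conclusion
$$
\sqrt J\,(\widehat\beta-\lambda_0-\text{bias})\xrightarrow{\mathcal L}\mathrm N(0,S^{-1}S^*S^{-1})\tag{2.4}
$$
remains true. The lower bounds come from two models.

**Example 1** (*Instruments*). Let $Y=(Y_1,Y_2,Z)$, with
$$
Y_1=\theta(X)Y_2+\varepsilon_1,\qquad Y_2=\pi_nZ_1+\varepsilon_2,\qquad G=Z(Y_1-\theta Y_2).
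$$
Here $0<\pi_n\le1$, and $X$, $Z$ and $(\varepsilon_1,\varepsilon_2)$ are independent. The vector $Z$ is uniform on $\{-1,1\}^k$. The errors have a fixed bounded law with zero means, unit variances and correlation $\sigma\in(-1,1)$. Then $J=N\pi_n^2$, $\kappa_1=-k\sigma$ and $\kappa_2=0$. Rotating $Z$ does not change $\widehat\beta$, so the information may equally be regarded as shared among all $k$ instruments.

**Example 2** (*Auxiliary variables*). Let $Y=(Y_1,Z)$, with $Y_1=\theta(X)+\varepsilon$ and $Z=(1+\varepsilon)^{1/2}Z^\circ$, where $(\varepsilon,Z^\circ)$ is uniform on $\{-1,1\}^k$ and independent of $X$. Take $G=(Y_1-\theta,Z^{\mathrm T})^{\mathrm T}$. Then $J=N$, $\kappa_1=0$ and $\kappa_2=1-k$.

**Theorem 2.** *Assume Conditions* A1–A4 *and* (2.2), *and let $K$ be tapered.*

(i) *If $k=o(\sqrt J)$, then* (2.4) *holds for every $\gamma$ and $\rho$.*

(ii) *Let $x_0$ be interior and $p\le1$. The Zhang–Liu estimator has $c=0$. It satisfies* (2.4) *provided that $kh=o(\sqrt J)$ or $f$ is constant near $x_0$.*

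(iii) *Let $x_0=0$ and $p\ge1$, or let $x_0$ be interior and $p\ge2$. The Zhang–Liu estimator has $c\ne0$. In Example 1 with $\sigma\ne0$, and in Example 2, it satisfies* (2.4) *if and only if $k=o(\sqrt J)$. If $x_0=0$ and $p=1$, or if $x_0$ is interior and $p\in\{2,3\}$, then $c_0>0$ and the same equivalence holds for the first coordinate alone.*

(iv) *If $\gamma=0$ and $\rho_3=2$, then* (2.4) *holds with no further restriction. If $(\gamma,\rho_3)\ne(0,2)$, $x_0=0$ and $p\ge1$, then in at least one of the two models in* (iii) *it holds only if $k=o(\sqrt J)$.*

*Remark 3.* Under strong identification, meaning that $I_G$ is bounded away from zero, $J$ has order $N$. For $p=1$, (2.2) then reads $k^3\log N=o(N^2)$ and $Nh^4=O(1)$, and these imply $kh=o(\sqrt N)$. So the local linear fit tolerates nearly $N^{2/3}$ equations in the interior, but only $o(N^{1/2})$ at the endpoint. The second rate is sharp. We do not claim that the first is.

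### 2.3. Loss of consistency

When $k$ is comparable with $J$, the effect is of first order. Write $\mu_j=\int_{-1}^1u^jK$ and $\nu_j=\int_{-1}^1u^jK^2$. We call $\widehat\beta$ *inconsistent* if $\|\widehat\beta-\lambda_0\|$ exceeds some positive constant with probability tending to one.

**Theorem 3.** *In Example 1, assume Conditions* A1 *and* A2, *and let $K$ be tapered. Suppose that $k\to\infty$, $k^2/N\to0$ and $J/k\to\tau\in[0,\infty)$. The following hold for every $\rho$.*

(i) *If $\gamma=0$ and $\tau>0$, then $\widehat\beta-\lambda_0=o_p(1)$.*

(ii) *If $\gamma>0$, $x_0=0$, $p\ge1$ and $\sigma\ne0$, then $\widehat\beta$ is inconsistent. If also $\gamma=1$, there is a constant $C$ such that, for all sufficiently large $\tau$,*
$$
P\{\|\widehat\beta-\lambda_0-\sigma c/\tau\|\le C/\tau^2\}\to1.
$$
*In particular, $\widehat\theta(0)$ itself is inconsistent for $p=1$ and large $\tau$.*

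(iii) *Let $\gamma=1$ and $p=1$, and let $x_0$ be interior. Then $\widehat\beta-\lambda_0=o_p(1)$ for all sufficiently large $\tau$. If $|\sigma|\le1/2$, the number*
$$
\tau_*=\frac{(1-4\sigma^2)(\nu_0\mu_2-\nu_2)}{\mu_2}+\frac{\nu_2\mu_4-\nu_4\mu_2}{\mu_2^3}
$$
*is positive, and $\widehat\beta$ is inconsistent for $\tau<\tau_*$.*

*Remark 4.* Part (i) is a local form of the consistency result of Newey and Windmeijer (2009), and is included for comparison. The proof splits the criterion into signal and noise, as in Han and Phillips (2006). Without kernel weights the noise term does not depend on $\beta$. With them, it can be lowered by tilting the fit so that the residuals are large where the weights are small.

## 3. Numerical examples

The constants below are for the Zhang–Liu estimator and come from integrating polynomials. The variance factor is the first diagonal entry of $S^{-1}S^*S^{-1}$.

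| Kernel | Point | $p$ | $c_0$ | Variance factor |
|---|---|---|---|---|
| Uniform | endpoint | 1 | 0 | 4.00 |
| Triangular | endpoint | 1 | 0.720 | 4.80 |
| Epanechnikov | endpoint | 1 | 0.549 | 4.50 |
| Epanechnikov | interior | 1 | 0 | 0.60 |
| Epanechnikov | interior | 3 | 0.384 | 1.25 |

The second row is the standard choice in regression discontinuity designs. There
$$
\ell(u)=6-30u+60u^2-36u^3,\qquad v(u)=\tfrac15(24-84u+96u^2),\qquad c=\tfrac{18}{25}(1,-3)^{\mathrm T}.
$$
For Euclidean likelihood the first coordinate of $S^{-1}d_2$ is $18/5$. The logarithm therefore removes four fifths of the third-moment bias at the endpoint, against all of it in the interior.

In Example 1 with this kernel, the standardized estimator $\widehat\theta(0)$ is shifted by about $0.33\,\sigma k/\sqrt J$. A nominal 95% interval based on (2.4) has limiting coverage of about 83% if $\sigma k/\sqrt J\to3$, and about 50% if $\sigma k/\sqrt J\to6$.

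## 4. Technical conditions

Constants $C$ do not depend on $n$. Put $\lambda_*=(\theta(x_0),0,\dots,0)^{\mathrm T}$, the limit of $\lambda_0$.

**Condition A1.** *The density $f$ is Lipschitz on $[0,1]$, with $f(x_0)>0$, and $\theta$ has $p+1$ continuous derivatives. Neither depends on $n$. The set $\Theta_0$ is compact and has $\lambda_*$ as an inner point. Moreover, $h\to0$ and $N\to\infty$.*

**Condition A2.** *The kernel is a bounded symmetric density, positive on $(-1,1)$ and zero elsewhere. The function $\rho$ has four continuous derivatives on an open interval containing $0$, and equals $-\infty$ outside it.*

Let $b_0=1+\sup|\underline X(u)^{\mathrm T}\beta-\theta(x)|$, where the supremum is over $|u|\le1$, $\beta\in\Theta_0$ and $x\in[0,1]$.

**Condition A3.** *The process $\Gamma$ is independent of $X$ and has three continuous derivatives on $[-b_0,b_0]$. It satisfies $\mathrm E\,\Gamma(0)=0$, $V>0$ and $D\ne0$. For $0\le j\le3$ and $|b|\le b_0$,*
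$$
\|V^{-1/2}\Gamma^{(j)}(b)\|^2\le Ck,\qquad \mathrm E\,\Gamma^{(j)}(b)\Gamma^{(j)}(b)^{\mathrm T}\le CV.
$$

**Condition A4.** *For $|b|\le b_0$,*
$$
|D^{\mathrm T}V^{-1}\Gamma(b)|^2\le CI_G,\qquad \|V^{-1/2}\mathrm E\,\Gamma''(b)\|^2\le CI_G,\qquad b\,D^{\mathrm T}V^{-1}\mathrm E\,\Gamma(b)\ge I_Gb^2/C.
$$

The last two inequalities are automatic when $G$ is affine in $\theta$. In both examples $G$ is affine, $V$ is the identity, and $D$ is a multiple of the first coordinate vector. The remaining bounds then follow from the boundedness of the errors. So both examples satisfy Conditions A3 and A4.

## Appendix: Proofs of theorems

Replacing $G$ by $V^{-1/2}G$ does not change $R$, so we take $V=I$. Then $J=N\|D\|^2\le CN$. Matrix norms are Frobenius norms unless marked otherwise. Let $\Gamma_i$ be the copy of $\Gamma$ for observation $i$, and put
$$
\xi_i=\Gamma_i(0),\qquad a=D/\|D\|,\qquad e_i=a^{\mathrm T}\xi_i,\qquad \eta_1=(k\log N/N)^{1/2},\qquad \eta_2=(k/J)^{1/2}.
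$$
The design quantities are
$$
S_n=\sum K_i\underline X_i\underline X_i^{\mathrm T},\qquad T_n=\sum w_iz_iz_i^{\mathrm T},\qquad H_{ij}=z_i^{\mathrm T}T_n^{-1}z_jw_j,\qquad v_i=\sum_jH_{ij}^2,
$$
$$
d_{n1}=\sum w_i\underline X_i(H_{ii}-v_i),\qquad d_{n2}=\sum K_i\underline X_i(H_{ii}-\rho_3v_i/2).
$$

For bounded $\phi$, computing the mean and variance gives $N^{-1}\sum\phi(u_i)=\int\phi+O_p(h+N^{-1/2})$. Applying this to finitely many averages gives
$$
(S_n/N,\ T_n/N,\ d_{n1},\ d_{n2})=(S,T,d_1,d_2)+O_p(h+N^{-1/2}).\tag{A.1}
$$
The term $h$ is absent if $f$ is constant near $x_0$.

From now on we condition on the design. We may assume that the window contains $O(N)$ points, that $S_n/N$ and $T_n/N$ converge, and hence that $\max|H_{ij}|=O(1/N)$.

By *weights* $q_i$ we mean uniformly bounded numbers that depend only on the design. A $k$-vector $\zeta$ determined by $\Gamma$ is *regular* if $\|\zeta\|^2\le Ck$ and $\mathrm E\zeta\zeta^{\mathrm T}\le CI$.

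**Lemma A.1.** *Assume Conditions* A1–A3 *and $\eta_1\to0$. Let $0\le j\le2$, and let $\zeta$ and $\bar\zeta$ be regular.*

(a) $\|\sum q_i(\zeta_i\bar\zeta_i^{\mathrm T}-\mathrm E\zeta\bar\zeta^{\mathrm T})\|_{\rm op}=O_p(N\eta_1)$.

(b) *With probability tending to one, for all $|b_i|\le b_0$, all vectors $x$ and all real $g_i$,*
$$
\sum\{x^{\mathrm T}\Gamma_i^{(j)}(b_i)\}^2\le CN\|x\|^2,\qquad \Big\|\sum g_i\Gamma_i^{(j)}(b_i)\Big\|^2\le CN\sum g_i^2.
$$

(c) *If $\zeta$ and $\bar\zeta$ have mean zero, and the $q_{il}$ are non-random with $|q_{il}|\le C/N$, then*
$$
\sum_{i,l}q_{il}\zeta_i^{\mathrm T}\bar\zeta_l=\mathrm E(\zeta^{\mathrm T}\bar\zeta)\sum_iq_{ii}+O_p(\sqrt k).
$$

(d) *Uniformly over $b_i=s\{\underline X_i^{\mathrm T}\beta-\theta(x_i)\}$, with $\beta\in\Theta_0$ and $0\le s\le1$,*
$$
\Big\|\sum q_i\{\Gamma_i^{(j)}(b_i)-\mathrm E\,\Gamma^{(j)}(b_i)\}\Big\|=O_p(\sqrt{Nk}).
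$$

**Proof.** We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $M_i$ be independent centred $k\times k$ matrices with $\|M_i\|_{\rm op}\le L$, and suppose that $\sum\mathrm EM_iM_i^{\mathrm T}$ and $\sum\mathrm EM_i^{\mathrm T}M_i$ have operator norm at most $\varsigma^2$. Then
$$
P\Big(\Big\|\sum M_i\Big\|_{\rm op}\ge t\Big)\le2k\exp\{-t^2/(2\varsigma^2+2Lt/3)\}.
$$
Part (a) follows with $L=Ck$ and $\varsigma^2=CNk$.

The same inequality, applied to $\Lambda_i=\sum_{l\le3}\int_{-b_0}^{b_0}\Gamma_i^{(l)}\Gamma_i^{(l)\mathrm T}\,\mathrm db$, gives $\|\sum\Lambda_i\|_{\rm op}\le CN$ with probability tending to one. Since $\sup g^2\le C\int(g^2+g'^2)$ for smooth $g$, we have $\{x^{\mathrm T}\Gamma_i^{(j)}(b)\}^2\le Cx^{\mathrm T}\Lambda_ix$ for every $b$. This proves the first bound in (b), and the second is its dual.

In (c), the off-diagonal part has mean zero and variance at most $C\,\mathrm E(\zeta_1^{\mathrm T}\bar\zeta_2)^2\le Ck$. The diagonal part has variance at most $Ck^2/N\le Ck$.

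For (d), a sum of $m$ independent centred vectors of norm at most $L$ has norm exceeding $t$ with probability at most $2\exp\{-t^2/(2mL^2)\}$ (Pinelis 1994, Theorem 3.5). Our summands are bounded by $C\sqrt k$ and are $C\sqrt k$-Lipschitz in $(\beta,s)$. After division by $\sqrt{Nk}$, the norm of the sum is thus a process with sub-Gaussian values and increments on a bounded subset of $\mathbb R^{p+2}$. Its supremum is $O_p(1)$ by Dudley's entropy bound (van der Vaart and Wellner 1996, Corollary 2.2.8). □

The next three lemmas are under the assumptions of Theorem 1. These imply
$$
\eta_1+\eta_2\to0,\qquad (\eta_1+\eta_2)k/\sqrt N\to0,\qquad \Delta:=\sqrt k+k\eta_1=o(\sqrt J).\tag{A.2}
$$
Put $r_i=\theta(x_i)-\underline X_i^{\mathrm T}\lambda_0=O(h^{p+1})$. For fixed $L$, let $\mathcal B_L$ be the set of vectors $b$ with
$$
b_i=s(\underline X_i^{\mathrm T}\delta-r_i),\qquad \|\delta\|\le L\eta_2,\quad 0\le s\le1.
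$$
Write $\delta_h=\|\delta\|+h^{p+1}$, which is $O(\eta_2)$.

Since $N\|D\|\eta_2=\sqrt{Nk}$, Lemma A.1(d) and Condition A4 give, uniformly on $\mathcal B_L$,
$$
\Big\|\sum q_i\{\Gamma_i'(b_i)-D\}\Big\|=O_p(\sqrt{Nk}),\qquad \Big\|\sum q_i\Gamma_i''(b_i)\Big\|=O_p(\sqrt{NJ}).\tag{A.3}
$$
By linearity, multiplying $q_i$ by $\underline X_i^{\mathrm T}\delta-r_i$ multiplies these bounds by $\delta_h$. Lemma A.1(a) at $b=0$, together with Lemma A.1(b) for the increments $\Gamma_i(b_i)-\xi_i$, also gives
$$
\sum w_i\Gamma_i(b_i)\Gamma_i(b_i)^{\mathrm T}\alpha z_iz_i^{\mathrm T}=\alpha T_n+O_p\{N(\eta_1+\eta_2)\}\|\alpha\|,\tag{A.4}
$$
uniformly in $\alpha$ and in $b\in\mathcal B_L$.

**Lemma A.2.** *With probability tending to one, for every $b\in\mathcal B_L$ the function $\alpha\mapsto\sum w_i\rho(\Gamma_i(b_i)^{\mathrm T}\alpha z_i)$ has a unique maximizer $\alpha(b)$. Put $t_i=\Gamma_i(b_i)^{\mathrm T}\alpha(b)z_i$ and*
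$$
\tilde\alpha=\sum w_i(\xi_i+Db_i)z_i^{\mathrm T}T_n^{-1},\qquad \tilde t_i=\Gamma_i(b_i)^{\mathrm T}\tilde\alpha z_i.
$$
*Then, uniformly on $\mathcal B_L$,*
$$
\|\tilde\alpha\|=O_p(\sqrt{k/N}),\qquad \|\alpha(b)-\tilde\alpha\|=O_p\{(\eta_1+\eta_2)\sqrt{k/N}\},
$$
$$
\max|\tilde t_i|=O_p(\eta_1),\qquad \max|t_i|=o_p(1).
$$
*At $b=0$ the term $\eta_2$ can be omitted.*

**Proof.** The bound on $\tilde\alpha$ follows from $\mathrm E\|\xi\|^2=k$ and $\|D\|\eta_2=\sqrt{k/N}$. Next,
$$
\tilde t_i=\sum_jH_{ij}\Gamma_i(b_i)^{\mathrm T}\xi_j+\Gamma_i(b_i)^{\mathrm T}D\sum_jH_{ij}b_j.
$$
The last term is $O(\sqrt{k/N})$ by Condition A4, and the term $j=i$ of the first sum is $O(k/N)$. Given $\Gamma_i$ and a fixed value of $b_i$, the remaining terms are independent and centred. Each is bounded by $Ck/N$, and their total variance is at most $Ck/N$. Apply Bernstein's inequality for each $i$ and for each $b_i$ in a grid of mesh $1/N$. The sum is $Ck$-Lipschitz in $b_i$, so a union bound gives $\max|\tilde t_i|=O_p(\eta_1)$ uniformly.

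The gradient of the criterion at $\tilde\alpha$ is $\sum w_i\{1-\tilde t_i+O(\tilde t_i^2)\}\Gamma_i(b_i)z_i^{\mathrm T}$. Integrating (A.3) along the segment from $0$ to $b$ shows that
$$
\sum w_i\Gamma_i(b_i)z_i^{\mathrm T}=\tilde\alpha T_n+O_p(\eta_2\sqrt{Nk}).\tag{A.5}
$$
By (A.4), the term linear in $\tilde t_i$ cancels $\tilde\alpha T_n$ up to $O_p\{(\eta_1+\eta_2)\sqrt{Nk}\}$. By Lemma A.1(b), the quadratic term is at most $C(N\sum\tilde t_i^4)^{1/2}=O_p(\eta_1\sqrt{Nk})$. The gradient is therefore $O_p\{(\eta_1+\eta_2)\sqrt{Nk}\}$.

On any ball about $\tilde\alpha$ of radius $O_p\{(\eta_1+\eta_2)\sqrt{k/N}\}$, all arguments of $\rho$ are $o_p(1)$ by (A.2). By (A.4), the Hessian there is at most $-N/C$ times the identity. Hence the criterion is below its value at $\tilde\alpha$ on the boundary of a sufficiently large such ball. Concavity places the unique global maximizer inside. At $b=0$, none of the terms in $\eta_2$ arises. □

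The maximizer satisfies
$$
\sum w_i\rho'(t_i)\Gamma_i(b_i)z_i^{\mathrm T}=0,\tag{A.6}
$$
and it is differentiable in $b$ by the implicit function theorem. At $b_i=\underline X_i^{\mathrm T}(\beta-\lambda_0)-r_i$, the gradient of $R(\beta)$ is therefore
$$
F(b)=\sum w_i\rho'(t_i)\{\Gamma_i'(b_i)^{\mathrm T}\alpha(b)z_i\}\underline X_i.
$$

**Lemma A.3.** *We have*
$$
F(0)=S_nT_n^{-1}\Big(\|D\|\sum K_ie_i\underline X_i-\kappa_2d_{n2}\Big)+\kappa_1d_{n1}+O_p(\Delta).
$$

**Proof.** Write $\alpha=\alpha(0)$, and note that $\tilde\alpha z_i=\sum_jH_{ij}\xi_j$. We first show that, for regular $\zeta$,
$$
\sum q_i(\zeta_i-\mathrm E\zeta)^{\mathrm T}\alpha z_i=\mathrm E(\zeta^{\mathrm T}\xi)\sum q_iH_{ii}+O_p(\Delta),\tag{A.7}
$$
$$
\sum q_it_i\,\zeta_i^{\mathrm T}\alpha z_i=\mathrm E(\zeta^{\mathrm T}\xi)\sum q_iv_i+O_p(\Delta),\tag{A.8}
$$
$$
\sum t_i^2\,|\zeta_i^{\mathrm T}\alpha z_i|=O_p(\Delta).\tag{A.9}
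$$

In (A.7), replacing $\alpha$ by $\tilde\alpha$ costs $\|\alpha-\tilde\alpha\|O_p(\sqrt{Nk})=O_p(k\eta_1)$. Lemma A.1(c) then applies with coefficients $q_iH_{ij}$.

In (A.8), Lemma A.1(a) lets us replace $\zeta_i\xi_i^{\mathrm T}$ by $\Xi=\mathrm E\zeta\xi^{\mathrm T}$ at a cost of $O_p(N\eta_1\|\alpha\|^2)=O_p(k\eta_1)$. Since $\|\Xi\|_{\rm op}\le C$, replacing $\alpha$ by $\tilde\alpha$ costs the same. What remains is
$$
\sum_{j,l}\Big(\sum_iq_iH_{ij}H_{il}\Big)\xi_j^{\mathrm T}\Xi\xi_l.
$$
Lemma A.1(c) applies, and $\mathrm E(\xi^{\mathrm T}\Xi\xi)=\operatorname{tr}\Xi=\mathrm E(\zeta^{\mathrm T}\xi)$.

For (A.9), Lemma A.1(a) gives $\sum(\zeta_i^{\mathrm T}\alpha z_i)^2=O_p(k)$. Also $\sum\tilde t_i^4=O_p(k\eta_1^2)$ and $\sum(t_i-\tilde t_i)^4=o_p(N\|\alpha-\tilde\alpha\|^2)=o_p(k\eta_1^2)$. The Cauchy–Schwarz inequality now gives (A.9).

Multiply (A.6) on the left by $a^{\mathrm T}$, and expand $\rho'(t)=1-t+\rho_3t^2/2+O(|t|^3)$. The vector $\zeta=e\xi$ is regular because $e$ is bounded. Its mean is $a$, and $e_it_i=\zeta_i^{\mathrm T}\alpha z_i$. So (A.7)–(A.9) yield
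$$
T_n\alpha^{\mathrm T}a=\sum K_ie_i\underline X_i-\mathrm E(e\|\xi\|^2)\,d_{n2}+O_p(\Delta).\tag{A.10}
$$
In particular, $\alpha^{\mathrm T}a=O_p(N^{-1/2}+k/N)$.

Finally, split
$$
F(0)=\Big\{\sum K_i\rho'(t_i)\underline X_i\underline X_i^{\mathrm T}\Big\}\alpha^{\mathrm T}D+\sum w_i\rho'(t_i)\big[\{\Gamma_i'(0)-D\}^{\mathrm T}\alpha z_i\big]\underline X_i.
$$
The matrix in braces is $S_n+O_p(\sqrt{Nk})$, so replacing it by $S_n$ costs $O_p(\Delta)$. We then use (A.10) and $\kappa_2=\|D\|\,\mathrm E(e\|\xi\|^2)$. The second sum is $\kappa_1d_{n1}+O_p(\Delta)$, by (A.7)–(A.9) with $\zeta=\Gamma'(0)-D$. □

**Lemma A.4.** *Uniformly over $b_i=\underline X_i^{\mathrm T}\delta-r_i$ with $\|\delta\|\le L\eta_2$,*
$$
F(b)=F(0)+\|D\|^2S_nT_n^{-1}\sum K_ib_i\underline X_i+o_p(J\delta_h).
$$

**Proof.** We differentiate along the path $sb$, $0\le s\le1$, and denote $\mathrm d/\mathrm ds$ by a dot. All the $\Gamma_i^{(j)}$ are evaluated at $sb_i$. Put $t_i'=\Gamma_i'^{\mathrm T}\alpha z_i$ and $t_i''=\Gamma_i''^{\mathrm T}\alpha z_i$. By Lemmas A.1(b) and A.2, the sums of squares of $t_i$, $t_i'$ and $t_i''$ are all $O_p(k)$.

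Differentiating (A.6) gives
$$
-\sum w_i\rho''(t_i)\Gamma_i\Gamma_i^{\mathrm T}\dot\alpha z_iz_i^{\mathrm T}=\sum w_ib_i\{\rho'(t_i)\Gamma_i'+\rho''(t_i)t_i'\Gamma_i\}z_i^{\mathrm T}.
$$
The left side is $\dot\alpha T_n+o_p(N\|\dot\alpha\|)$, by (A.4) and $\max|t_i|=o_p(1)$. The right side is $D\sum K_ib_i\underline X_i^{\mathrm T}+O_p(\delta_h\sqrt{Nk})$, by (A.3) and Lemma A.1(b). Since $\sqrt{Nk}=o(N\|D\|)$,
$$
\dot\alpha=D\sum K_ib_i\underline X_i^{\mathrm T}T_n^{-1}+o_p(\delta_h\|D\|).\tag{A.11}
$$

Now $\dot t_i=b_it_i'+\Gamma_i^{\mathrm T}\dot\alpha z_i$, so $\sum\dot t_i^2=O_p(\delta_h^2J)$. Moreover,
$$
\dot F=\sum w_i\underline X_i\big\{\rho'(t_i)\Gamma_i'^{\mathrm T}\dot\alpha z_i+\rho'(t_i)b_it_i''+\rho''(t_i)\dot t_it_i'\big\}.
$$
By Cauchy–Schwarz, the third term contributes $O_p(\delta_h\sqrt{kJ})$, and replacing $\rho'(t_i)$ by $1$ in the first two costs the same. By (A.3), the second term is then $O_p(\delta_h\sqrt{kJ})$, and the first is $S_n\dot\alpha^{\mathrm T}D+O_p(\delta_h\sqrt{kJ})$. Insert (A.11), use $k=o(J)$, and integrate over $s$. □

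**Proof of Theorem 1.** We first localize the minimizer. Since $\rho(t)\le t$, Lemma A.2 and (A.5) give $R(\lambda_0)=O_p(k)$.

For any $\beta=\lambda_0+\delta\in\Theta_0$, put
$$
A=\sum K_i\,a^{\mathrm T}\Gamma_i(\underline X_i^{\mathrm T}\delta-r_i)\,\underline X_i.
$$
Condition A4 gives $\|A\|\le CN$. In (2.1) take $\alpha=C_1^{-1}aA^{\mathrm T}/N$, with $C_1$ a large constant. All arguments of $\rho$ are then small, and $\rho(t)\ge t-t^2$ gives $R(\beta)\ge\|A\|^2/(2C_1N)$.

Condition A4 also implies $\|\mathrm E\,\Gamma'(b)\|\le C\|D\|$, and (2.2) implies $N\|D\|h^{p+1}=O(\sqrt N)$. So Lemma A.1(d) yields, uniformly in $\beta$,
$$
A=\sum K_i\,a^{\mathrm T}\mathrm E\,\Gamma(\underline X_i^{\mathrm T}\delta)\,\underline X_i+O_p(\sqrt{Nk}).
$$
Taking the inner product with $\delta$ and using the last inequality of Condition A4, we obtain $\|A\|\ge N\|D\|\|\delta\|/C-O_p(\sqrt{Nk})$. As $R(\widehat\beta)\le R(\lambda_0)$, it follows that $\widehat\delta=\widehat\beta-\lambda_0=O_p(\eta_2)$.

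With probability tending to one, $\widehat\beta$ is thus an inner point at which $F$ vanishes. Lemmas A.3 and A.4, with (A.2), give
$$
\begin{aligned}
\widehat\delta={}&S_n^{-1}\sum K_ir_i\underline X_i-\|D\|^{-1}S_n^{-1}\sum K_ie_i\underline X_i\\
&+\|D\|^{-2}\big(\kappa_2S_n^{-1}d_{n2}-\kappa_1S_n^{-1}T_nS_n^{-1}d_{n1}\big)+o_p(\|\widehat\delta\|+J^{-1/2}).
\end{aligned}
$$

By Taylor's theorem, the first term is $\text{bias}+o_p(J^{-1/2})$. The second defines $J^{-1/2}W_n$. The $e_i$ are independent and bounded, with mean zero and variance one, so the limit of $W_n$ follows from Lindeberg's theorem.

By (A.1), the third term is $B_n+O_p\{(k/J)(h+N^{-1/2})\}$, where $k/(J\sqrt N)=o(J^{-1/2})$. The term $h$ is absent if $f$ is locally constant. If $w$ is constant, then $H_{ii}=v_i$ and $\ell=v$, so for $\rho_3=2$ both the third term and $B_n$ are exactly zero. Absorbing $o_p(\|\widehat\delta\|)$ completes the proof. □

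**Proof of Theorem 2.** Part (i) follows from $B_n=O(k/J)$.

For the other parts, the definition of $T$ gives $\Pi(u,u)=\int\Pi(u,u')^2w(u')\,\mathrm du'$. Symmetrizing, we obtain for bounded $\phi$
$$
\int\phi\,w(\ell-v)=\frac12\iint\{\phi(u)-\phi(u')\}\{w(u)-w(u')\}\Pi(u,u')^2w(u)w(u')\,\mathrm du\,\mathrm du'.\tag{A.12}
$$
This is the familiar covariance formula for linear statistics of a determinantal process. The function $\Pi$ is a non-zero polynomial times a positive function, so $\Pi^2>0$ almost everywhere.

The coordinates of $d_1$ are given by (A.12) with $\phi=1,u,\dots,u^p$. The coordinate for $\phi=1$ is always zero. In the interior, those for odd powers vanish by symmetry. This proves (ii).

Let $\gamma>0$, so that $w$ is non-increasing and non-constant in $|u|$. Then (A.12) is strictly negative for $\phi=u$ at the endpoint, and for $\phi=u^2$ in the interior. Hence $d_1\ne0$ in both cases of (iii). By (2.3), $B_n=k\sigma c/J$ in Example 1 and $B_n=(1-k)c/J$ in Example 2. The remainder in Theorem 1 is $o_p(J^{-1/2}+k/J)$. So (2.4) fails along any subsequence on which $k/\sqrt J$ has a limit in $(0,\infty]$.

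To find the sign of $c_0$, let $P(u)=\underline X(u)^{\mathrm T}c$, so that $\int KP\underline X=d_1$. At the endpoint with $p=1$, we have $\int KP=0$ and $\int uKP<0$. Thus $P$ is a decreasing line with its zero in $(0,1)$, and $c_0=P(0)>0$. In the interior with $p\in\{2,3\}$, $P$ is even, $\int KP=0$ and $\int u^2KP<0$. Thus $P$ is a positive multiple of $\mu_2-u^2$, and again $c_0>0$. This proves (iii).

In (iv), the first claim follows from Theorem 1 with $B_n=0$. If $\gamma>0$, Example 1 has $B_n=(k\sigma/J)S^{-1}TS^{-1}d_1$ with $d_1\ne0$, whatever $\rho$ is. If $\gamma=0$ and $\rho_3\ne2$, then $d_2=(1-\rho_3/2)\int K\underline X\ell$ has a non-zero first coordinate, and Example 2 has $B_n=(1-k)S^{-1}d_2/J$. In either case we conclude as in (iii). □

**Proof of Theorem 3.** Now write $\delta=\beta-\lambda_*$ and $b_i=\underline X_i^{\mathrm T}\beta-\theta(x_i)=\underline X_i^{\mathrm T}\delta+O(h)$. Define
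$$
\omega_\delta=1-2\sigma\underline X^{\mathrm T}\delta+(\underline X^{\mathrm T}\delta)^2\ge1-\sigma^2,\qquad T_\delta=\int\omega_\delta wzz^{\mathrm T},\qquad T_\delta^*=\int\omega_\delta w^2zz^{\mathrm T},
$$
$$
Q_1(\delta)=\delta^{\mathrm T}ST_\delta^{-1}S\delta,\qquad Q_2(\delta)=\operatorname{tr}(T_\delta^{-1}T_\delta^*).
$$
We claim that
$$
\sup_{\beta\in\Theta_0}|2R(\beta)/k-\tau Q_1(\delta)-Q_2(\delta)|=o_p(1).\tag{A.13}
$$

Since $\Gamma$ is affine, the sums to which we apply Lemma A.1 are polynomials in $\beta$ of degree at most two. Applying it to each coefficient makes the estimates uniform. We have $\pi_n^2=O(k/N)\to0$ and
$$
\mathrm E\,\Gamma(b)=Db,\qquad \mathrm E\,\Gamma(b)\Gamma(b)^{\mathrm T}=(1-2\sigma b+b^2+\pi_n^2b^2)I.
$$

Let $M=\sum w_i\Gamma_i(b_i)z_i^{\mathrm T}$, which is $O_p(\sqrt{Nk})$. For $\|\alpha\|\le L\sqrt{k/N}$ with $L$ fixed, the arguments of $\rho$ are $O(k/\sqrt N)=o(1)$. By Lemma A.1(a), the sum in (2.1) then equals
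$$
\operatorname{tr}(\alpha^{\mathrm T}M)-\tfrac12N\operatorname{tr}(\alpha T_\delta\alpha^{\mathrm T})+o_p(k).
$$
For large $L$, this is negative on the boundary of the ball with probability arbitrarily close to one. By concavity,
$$
2R(\beta)=N^{-1}\operatorname{tr}(T_\delta^{-1}M^{\mathrm T}M)+o_p(k).
$$

Write $M=\mathrm EM+M_0$. Since $\mathrm EM=ND\{S\delta+o_p(1)\}^{\mathrm T}$, we have $(\mathrm EM)^{\mathrm T}\mathrm EM/(Nk)\to\tau S\delta\delta^{\mathrm T}S$. As $D^{\mathrm T}M_0=O_p(\sqrt J)$, the cross terms divided by $Nk$ are $O_p(\sqrt J/k)=o_p(1)$. Lemma A.1(c) gives $M_0^{\mathrm T}M_0/(Nk)=T_\delta^*+o_p(1)$. This proves (A.13).

Consequently $\widehat\beta-\lambda_*$ approaches, in probability, the set of minimizers of $\tau Q_1+Q_2$ on $\Theta_0-\lambda_*$. Both functions are smooth. We have $Q_1(0)=0$ and $\nabla Q_1(0)=0$, and $Q_1(\delta)\ge\|\delta\|^2/C$ on $\Theta_0-\lambda_*$. Differentiating the trace gives
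$$
\nabla Q_2(0)=-2\sigma\int\underline X\,\big\{w^2z^{\mathrm T}T^{-1}z-w\,z^{\mathrm T}T^{-1}S^*T^{-1}z\big\}=-2\sigma d_1.
$$

(i) If $\gamma=0$, then $Q_2\equiv p+1$, so zero is the only minimizer.

(ii) Here $d_1\ne0$ by (A.12), so the closed set of minimizers does not contain zero. Every minimizer satisfies $\tau\|\delta\|^2/C\le Q_2(0)-Q_2(\delta)\le C\|\delta\|$. For large $\tau$ it is therefore an inner point of norm $O(1/\tau)$. When $\gamma=1$, the stationarity equation reads $2\tau S\delta-2\sigma d_1=O(1/\tau)$, which gives $\delta=\sigma c/\tau+O(\tau^{-2})$. For $p=1$ we have shown that $c_0>0$.

(iii) Here $d_1=0$, so $Q_2(\delta)-Q_2(0)\ge-C\|\delta\|^2$. Zero is thus the only minimizer for large $\tau$.

For $\delta=(0,s)^{\mathrm T}$,
$$
T_\delta=\begin{pmatrix}1+s^2\mu_2&-2\sigma s\mu_2\\-2\sigma s\mu_2&\mu_2+s^2\mu_4\end{pmatrix},\qquad
T_\delta^*=\begin{pmatrix}\nu_0+s^2\nu_2&-2\sigma s\nu_2\\-2\sigma s\nu_2&\nu_2+s^2\nu_4\end{pmatrix}.
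$$
Expanding in $s$ gives
$$
\tau Q_1(\delta)+Q_2(\delta)-Q_2(0)=\mu_2(\tau-\tau_*)s^2+o(s^2).
$$
Hence zero is not a minimizer if $\tau<\tau_*$.

Finally, $\nu_2-\nu_0\mu_2$ and $(\nu_4\mu_2-\nu_2\mu_4)/\mu_2^2$ are the covariances of $K(u)$ and $u^2$ under the densities $K$ and $u^2K/\mu_2$, respectively. Both are negative for a tapered kernel, so $\tau_*>0$ when $|\sigma|\le1/2$. □
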